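# Peak-Aware Fleet Procurement: Price Uncertainty and Demand Uncertainty Add

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *peak-aware fleet procurement* (PA-FP), in which flexible jobs arrive online, buy energy at prices revealed online, and share a peak charge at each of $n$ meters. Each job may be an arbitrary polymatroid, which covers deadlines, rate limits and a choice of sites. Peak-aware one-way trading is the case of one job and one meter. Its optimal competitive ratio is $\Theta(\sqrt\kappa)$, where $\kappa$ measures price fluctuation.

We prove that the costs of the two uncertainties add. Any algorithm that is $\beta$-competitive at a constant price can be converted into one with ratio $\beta+O(\sqrt{\kappa\log(2n\kappa)})$ at arbitrary prices. The logarithm improves to $\log 2n$ when total demand is roughly known. Both logarithms are necessary: we determine the optimal ratio in terms of $\beta$, up to absolute constants, for all parameter values. On one meter, deadline jobs admit ratio $\mathrm e+2\sqrt{2\kappa}$, and we also find the optimal order when they share a battery. Finally, we give a learning-augmented algorithm and a matching consistency-robustness lower bound.

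## 1 Introduction

In one-way trading, a player acquires one unit of an asset over $T$ rounds at prices in $[L,U]$ that are disclosed one at a time [2, 3]. Bibbens, Lechowicz, Christianson, Sun and Hajiesmaili [1] added a charge of $C$ times the largest purchase. They showed that the optimal competitive ratio of this problem, PA-OWT, is $\Theta(\sqrt\kappa)$, where $\kappa=U/(L+C/T)$.

The peak term models the demand charge on an electricity bill. Such a bill covers many obligations. A charging depot serves vehicles that arrive unannounced, each with its own departure time and power limit. A cloud operator places jobs at several sites, each billed for its own peak. A job that waits for a better price may collide with jobs that have not yet arrived. The conclusion of [1] asks what can be guaranteed for multiple obligations with a shared peak, and what changes with storage.

Two lines of work each address half of this difficulty. Online search handles unknown prices, but without a shared peak. Online peak minimization handles unknown arrivals, but at a constant price. Their prescriptions conflict, since the first postpones work and the second does it early. We therefore ask:

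> *How much harder is it to face unknown prices and unknown demand together than to face each alone?*

An operator may also have a forecast-based plan for each job, which raises a second question:

> *How closely can a fleet follow such plans while keeping a worst-case guarantee?*

### 1.1 Contributions

**Competitive results.** For a class of jobs, let $\mathrm{CR}$ be the optimal competitive ratio, and let $\beta$ be the optimal ratio when every price equals $L$. Logarithms are base 2. Define

$$
\ell=L+\frac CT,\qquad \kappa=\frac U\ell,\qquad \chi=\frac C\ell,\qquad
\Gamma(\Lambda)=\sqrt\kappa+\min\{\kappa,\chi,\sqrt{\kappa\Lambda}\}.
$$

The *fully flexible job* needs one unit and may buy it at any meter in any round.

**Theorem 1.1.** *Let $T\ge2$ and $\kappa\ge1$. For every class of polymatroid jobs containing the fully flexible job,*

$$
\Omega\big(\beta+\Gamma(\log 2n)\big)\ \le\ \mathrm{CR}\ \le\ \beta+O\big(\Gamma(\log 2n\kappa)\big).
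$$

*For the class of all polymatroid jobs, $\mathrm{CR}=\Theta(\beta+\Gamma(\log 2n\kappa))$. If total demand is announced to within a factor of two, then $\mathrm{CR}=\Theta(\beta+\Gamma(\log 2n))$ for every such class, with both ratios defined under that promise. All constants are absolute.*

For example, take $L=0$, $U=C$ and $n\le T$. Ignoring either prices or peaks then guarantees only $O(T)$. The optimal ratio for arbitrary jobs is $\Theta(\sqrt{T\log T})$, and it is $\Theta(\sqrt{T\log 2n})$ if total demand is roughly known. The number of jobs plays no role.

We also answer the questions of [1] in their original one-meter setting. For jobs with release times and deadlines, the optimal ratio remains $\Theta(\sqrt\kappa)$. With a shared battery it becomes $\Theta(\sqrt{\kappa+\chi})$, so storage replaces $U$ by $U+C$ (Theorems 3.6, 4.1 and 4.3). The additive upper bound extends to overlapping and rolling-window demand charges (Theorem 3.5).

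**Learning-augmented results.** For the class of all jobs and $1\le\epsilon\le\chi/8-1$, the best robustness of a $(1+\epsilon)$-consistent algorithm is

$$
\Theta\big(\mathrm{CR}+\kappa\min\{1,\log(2n\epsilon)/\epsilon\}\big).
$$

**Technical insights.** Each arriving job reserves the latest slots it can obtain and then tries to buy earlier at low prices. A common *gate* may refuse either kind of request. Polymatroid structure shows that a job's expensive volume is at most what the optimum places in expensive or refused slots. The gate limits each slot to a small share of its meter's total bookings. This keeps peaks low, and it refuses so few slots that the optimum cannot use them heavily without paying a large peak charge itself.

### 1.2 Related Work

**Online search.** Square-root ratios for purchasing go back to [2, 3]. They extend to storage [4], and to online flexible demand with switching costs [5]. These models have no peak charge. The closest work is [1], from which we take the parameter $\kappa$ and the idea of pairing a fixed price threshold with a rate limit.

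**Peak minimization.** Bansal, Kimbrel and Pruhs [6] schedule deadline jobs online with peak at most $\mathrm e$ times the minimum. See [7] for vehicle charging and [8, 9] for batteries. We know of no earlier guarantee for online flexible jobs with varying prices and a shared peak, beyond those obtained by ignoring one of the two costs.

**Online covering and packing.** The gate's multiplicative growth and our halving lower bound are relatives of arguments for online set cover [10] and for picking a winner [11]. Polylogarithmic ratios for known objectives, including sums of maxima, appear in [12–14]. Proposition 3.4 is a bound of that kind, included to make the results explicit. Appendix A.2 borrows smoothing and phase ideas from [13, 14]. Polymatroids are an established model of load flexibility [15].

## 2 Problem and Preliminaries

### 2.1 Problem Formulation

A *slot* is a pair $(i,t)$ of a meter and a round. Order the set $E=[n]\times[T]$ of slots by round, breaking ties by meter. For $x\in\mathbb R_+^E$, write $x(S)=\sum_{s\in S}x_s$ and $|x|=x(E)$. The vector $x_{<s}$ agrees with $x$ before slot $s$ and is zero elsewhere, and similarly for $x_{>s}$, $x_{\le s}$ and $x_{\ge s}$.

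A *job* consists of a release round and a monotone submodular function $f:2^E\to\mathbb R_+$ that vanishes on $\emptyset$ and on the slots before its release. Its size is $w=f(E)>0$. Its feasible schedules form the base polytope

$$
\mathcal B(f)=\{x\ge0:\ x(S)\le f(S)\text{ for all }S,\ |x|=w\}.
$$

A job that can use any slot of a set $A$ has $f(S)=w\,\mathbf 1[S\cap A\ne\emptyset]$. It is a *deadline job* if $n=1$ and $A$ is an interval starting at its release. A vehicle with power limit $u$ has $f(S)=\min\{w,u|S\cap A|\}$. Inflexible load is a job with a single available slot.

In each round the player sees the new jobs and the current prices $p_s\in[L,U]$, and then makes that round's irrevocable purchases. Each job $j$ must receive a schedule $x_j\in\mathcal B(f_j)$. With $x=\sum_jx_j$, the cost is

$$
p\cdot x+N(x),\qquad N(x)=C\sum_{i=1}^n\max_t x_{it}.
$$

### 2.2 Preliminaries & Assumptions

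The parameters $0\le L\le U$, $C>0$, $T\ge2$ and $n$ are known. A *class* is any set of jobs, and an instance contains finitely many of its members, with repetition allowed. An algorithm is $c$-competitive if it always pays at most $c\cdot\mathrm{OPT}$. The numbers $\mathrm{CR}$ and $\beta$ are infima of such ratios. By convexity, replacing random decisions by their expectations costs nothing, so we consider deterministic algorithms.

Let $W$ be the total size of all jobs, and $W_t$ the size of those released by round $t$. Since $N(x)\ge C|x|/T$,

$$
\mathrm{OPT}\ge\ell W. \tag{1}
$$

Following a $\beta$-competitive flat-price algorithm therefore gives ratio at most $\beta+\kappa$. This settles the case $\kappa<1$, so we assume $\kappa\ge1$.

For one job and a capacity vector $c\ge0$, let $r(c)$ be the largest $|x|$ such that $0\le x\le c$ and $x(S)\le f(S)$ for all $S$. Edmonds' formula [16] states that

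$$
r(c)=\min_{A\subseteq E}\{f(A)+c(E\setminus A)\}. \tag{2}
$$

In particular, $r(c)\le w$ and $r(w\mathbf 1_Q)=f(Q)$. Define the *gain* of slot $s$ by $g_s(c)=r(c+w\mathbf 1_s)-r(c)$.

**Lemma 2.1.**

1. *$r(c+\delta\mathbf 1_s)=r(c)+\min\{\delta,g_s(c)\}$ for all $\delta\ge0$.*
2. *$g_s(c)$ is nonincreasing in $c$.*
3. *If $g_q(c)=0$ for all $q\in Q$, then $r(c+w\mathbf 1_Q)=r(c)$, and $g_s(c+w\mathbf 1_Q)=g_s(c)$ for all $s$.*

*Proof.* Split (2) according to whether $s\in A$. This gives $r(c+\delta\mathbf 1_s)=\min\{\alpha_1,\alpha_0+\delta\}$ with $\alpha_1\le w$ and $\alpha_0\ge0$, which implies part 1.

For part 2, let $c\le c'$, and let $A$ and $A'$ attain (2) for $c+w\mathbf 1_s$ and $c'$ respectively. Use $A\cup A'$ for $c'+w\mathbf 1_s$ and $A\cap A'$ for $c$. Submodularity gives $r(c'+w\mathbf 1_s)+r(c)\le r(c+w\mathbf 1_s)+r(c')$.

For part 3, raise the coordinates in $Q$ one at a time. By part 2, no step changes $r$, whether we start from $c$ or from $c+w\mathbf 1_s$. ∎

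Convexity of the feasible sets alone would not suffice for Theorem 1.1. Take $T=4$ and a job that must choose a mixture of $(\frac12,0,\frac12,0)$ and $(0,\frac12,0,\frac12)$. Here $\beta=1$. Set every price to $L$, except for price $U$ in whichever of the last two rounds has the larger commitment. The ratio is then at least $\kappa/8$.

## 3 Competitive Algorithms for PA-FP

This section presents **R**eserve **A**nd **W**ait (RAW) and proves the upper bounds in Theorem 1.1.

### 3.1 Designing Reserve And Wait

RAW has one parameter $G>0$. A slot is *cheap* if $p_s\le L+G$. Let $H$ be the set of the other, *expensive* slots. RAW simulates a flat-price algorithm $\mathcal F$ on the arriving jobs. Its schedule $y_j$ for job $j$, revealed round by round, serves as fallback capacity.

**The gate.** The gate receives requests for capacity in current or future slots. Let $z_s$ be the total granted in slot $s$ so far, and let $Z_i=\sum_tz_{it}$. Grants are never returned. The gate has a nondecreasing *allowance* $M$.

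If $G\ge C$, every request is granted. Otherwise, a request for $\delta$ in a slot $s$ of meter $i$ receives

$$
\min\Big\{\delta,\ \frac M{nC}+\frac GC Z_i-z_s\Big\}. \tag{3}
$$

A request is *refused* if it receives less than $\delta$.

**Algorithm 1 (RAW).** Keep $M$ equal to $G$ times the total size released so far. Each job, with its index suppressed, acts as follows.

1. **On release,** scan the slots from last to first. At slot $s$, request $g_s(a_{>s})$ and record the grant as the reservation $a_s$.
2. **At a cheap slot $s$,** request $g_s(x_{<s})$ and call the grant $b_s$. Buy
$$x_s=\min\{a_s+y_s+b_s,\ g_s(x_{<s})\}.$$
3. **At an expensive slot $s$,** make the *compulsory purchase*
$$x_s=\min\{a_s+y_s,\ g_s(x_{<s}+a_{>s})\}.$$

Gains can be computed by submodular function minimization.

### 3.2 Competitive Analysis

The first lemma concerns one job and holds however the gate behaves.

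**Lemma 3.1.** *The job's schedule $x$ lies in $\mathcal B(f)$, and its grants total at most $2w$. Let $R$ contain every slot where the job was refused. Then its compulsory purchases total at most $x^*(H\cup R)$ for every $x^*\in\mathcal B(f)$.*

*Proof.* Every purchase satisfies $x_s\le g_s(x_{<s})$. Lemma 2.1 then gives $|x|=r(x)\le w$, and in the same way $|a|=r(a)\le w$. Since $b\le x$, the grants total at most $2w$.

*Feasibility.* We claim that before each slot $s$,

$$
r\big(x_{<s}+(a+y)_{\ge s}\big)=w. \tag{4}
$$

This holds initially because $y\in\mathcal B(f)$. Put $c=x_{<s}+(a+y)_{>s}$. Then (4) reads $r(c)+\min\{a_s+y_s,g_s(c)\}=w$. Since gains are nonincreasing, both purchase rules give $x_s\ge\min\{a_s+y_s,g_s(c)\}$. Hence $r(c+x_s\mathbf 1_s)=w$, which is (4) for the next slot. At the end $|x|=r(x)=w$, so $x\in\mathcal B(f)$.

*Compulsory purchases.* Let $Q=E\setminus(H\cup R)$. At each $q\in Q$ both requests were granted in full, so

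$$g_q(a_{\ge q})=0\qquad\text{and}\qquad g_q(x_{\le q})=0.$$

Fix an expensive slot $s$ and put $c=x_{<s}+a_{>s}$. If $q<s$ then $c\ge x_{\le q}$, and if $q>s$ then $c\ge a_{\ge q}$. Thus $g_q(c)=0$ for every $q\in Q$, including slots whose prices have not yet been seen.

Let $u$ be the vector of compulsory purchases. Parts 3 and 2 of Lemma 2.1 give

$$
u_s\le g_s(c)=g_s(c+w\mathbf 1_Q)\le g_s(u_{<s}+w\mathbf 1_Q).
$$

Applying part 1 slot by slot yields $f(Q)+|u|=r(u+w\mathbf 1_Q)\le w$. Therefore $|u|\le w-x^*(Q)=x^*(H\cup R)$. ∎

The second lemma concerns the gate and holds for any request sequence.

**Lemma 3.2.** *At all times, $N(z)\le M+G|z|$. Let $R$ be the set of slots with a refusal at some moment when $M\ge M_0>0$. Then, for the final $z$ and every $x^*\ge0$,*

$$
G\,x^*(R)\le\log\big(1+nG|z|/M_0\big)\,N(x^*).
$$

*Proof.* Both claims are immediate if $G\ge C$. Otherwise put $\eta=G/C$. Rule (3) maintains $z_{it}\le M/(nC)+\eta Z_i$, and summing over meters gives the first claim.

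Put $\mu=M_0/(nC)$. Order the $k_i$ slots of $R$ on meter $i$ by their first refusal with $M\ge M_0$. Let $\zeta_k$ be the load of the $k$th slot just after that refusal. By (3),

$$\zeta_k\ge\mu+\eta(\zeta_1+\dots+\zeta_{k-1}).$$

So $\mu+\eta(\zeta_1+\dots+\zeta_k)\ge\mu(1+\eta)^k$ by induction. The left side is at most $\mu+\eta|z|$, and $1+\eta\ge2^\eta$. Hence $\eta k_i\le\log(1+nG|z|/M_0)$. The second claim now follows from $G\,x^*(R)\le C\sum_i\eta k_i\max_tx^*_{it}$. ∎

**Theorem 3.3.** *For any class, suppose $\mathcal F$ is $\beta$-competitive at the flat price $L$. For a suitable $G$, RAW has competitive ratio at most*

$$
\beta+1+4\sqrt{\kappa\log(1+2n\kappa)}.
$$

*Given $\widehat W$ with $\widehat W\le W\le2\widehat W$, fixing $M=G\widehat W$ achieves $\beta+4\sqrt{\kappa\log(1+4n)}$.*

*Proof.* Let $x^*$ be the aggregate optimal schedule. Lemmas 3.1 and 3.2 give $|z|\le2W$ and $N(z)\le3GW$.

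Fix $\rho\ge1$ and put $\Lambda=\log(1+2n\rho)$. Set aside the longest prefix of the job sequence with total size below $W/\rho$. All other jobs make their requests while $M\ge GW/\rho$. The set $R$ of slots where they are refused therefore satisfies $x^*(R)\le\Lambda N(x^*)/G$. Also $x^*(H)\le p\cdot x^*/G$. Summing Lemma 3.1 over these jobs bounds the total compulsory volume $V$:

$$
V\le\frac W\rho+\frac{\Lambda}{G}\,\mathrm{OPT}. \tag{5}
$$

Purchases cost at most $(L+G)W+UV$. Since $x\le y+z$, the peak charge is at most $N(y)+3GW$. The flat-price optimum is at most $\mathrm{OPT}$, so $LW+N(y)\le\beta\,\mathrm{OPT}$. By (1), the ratio is at most

$$
\beta+\frac{4G}\ell+\frac{U\Lambda}G+\frac\kappa\rho.
$$

Take $\rho=\kappa$ and $G=\frac12\sqrt{U\ell\Lambda}$. If $M=G\widehat W$, take $\rho=2$ instead. No jobs then need to be set aside, so the last term disappears. ∎

Two simpler algorithms supply the other terms of $\Gamma$. Following $\mathcal F$ gives ratio $\beta+\kappa$. Running RAW with $G=\sqrt{U\ell}$ and a gate that grants everything gives $V\le\mathrm{OPT}/G$ and $N(x)\le CW$, hence ratio $1+\chi+2\sqrt\kappa$. The best of the three proves the upper bounds in Theorem 1.1.

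The flat-price term is always polylogarithmic, and the method adapts to other tariffs. The next two results are proved in Appendix A.

**Proposition 3.4.** *Every class has $\beta=O(\log(2n)\log(2+\chi))$.*

**Theorem 3.5.** *Replace the peak charge by $N(x)=\sum_{i=1}^n\max_{k\le D}\langle\omega_{ik},x\rangle$, for any known nonnegative vectors $\omega_{ik}$. Put $\ell=L+\min_{x\ge0,\,|x|=1}N(x)$, and suppose $\ell>0$ and $\kappa=U/\ell\ge1$. Then every class satisfies*

$$
\mathrm{CR}\le\beta+O\Big(\sqrt{\kappa\log(2D)\log(2n\kappa)}\Big).
$$

Here $n$ counts the charges. This form includes time-of-use demand charges, nested meters and peaks of rolling averages.

### 3.3 Deadlines and Storage

For deadline jobs, the logarithm can be removed without any estimate of $W$. We also consider a lossless battery of capacity $B>0$ from which all jobs may draw. It starts full and must end full, and only grid purchases are billed.

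**Theorem 3.6.** *Deadline jobs admit an $(\mathrm e+2\sqrt{2\kappa})$-competitive algorithm. With a shared battery, they admit a $(1+2\sqrt{2(\kappa+\chi)})$-competitive algorithm.*

Both algorithms serve work in earliest-deadline-first (EDF) order under the growing rate limit $m_t=GW_t/C$. They are stated and analyzed in Appendix B.

## 4 Fundamental Limits

We now show that the two logarithms have separate causes. The factor $\log n$ comes from choosing a meter on which to establish a peak. The factor $\log\kappa$ comes from not knowing how large a peak the fleet can afford.

**Theorem 4.1.** *Every class containing the fully flexible job has $\mathrm{CR}=\Omega(\beta+\Gamma(\log2n))$. This also holds when total demand is announced to within a factor of two. Without that announcement, the class of all jobs has $\mathrm{CR}=\Omega(\beta+\Gamma(\log2n\kappa))$.*

Call the last $\lceil T/2\rceil$ rounds the *tail*. An instance is *calm* if all tail prices equal $L$ and every job can be spread evenly over the tail at meter 1. That schedule costs at most $2\ell W$.

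**Lemma 4.2.** *Let $1\le c\le\chi/8$, and suppose an algorithm pays at most $2c\ell W$ on calm instances.*

1. *On the fully flexible job, its worst-case ratio is at least $\frac\kappa{80}\min\{1,\frac{\log2n}c\}$.*
2. *On the class of all jobs, its worst-case ratio is at least $\frac{\kappa\log2c}{72c}$.*

*Proof.* Divide the rounds before the tail into blocks of length $h=\lfloor\chi/(8c)\rfloor$. Since $\chi\le T$, at least $\lfloor4c\rfloor$ blocks fit. Also $C/h\le16c\ell$.

*Part 1.* Let $K=\lfloor\min\{\log2n,4c\}\rfloor$, and start with a set $A_1$ of $2^{K-1}$ meters. During block $k\le K$, the price is $L$ on $A_k$ and $U$ elsewhere. Let $\sigma_k$ be the sum of the algorithm's peaks on $A_k$ after that block. For $k<K$, let $A_{k+1}$ be the half of $A_k$ with the smaller peaks.

The discarded halves and $A_K$ are disjoint, so the peak charge is at least $\frac C2\sum_k\sigma_k$. The instance could continue calmly, so $\sum_k\sigma_k\le4c/\chi$. The amount bought at price $L$ on the sets $A_k$ is therefore at most $h\sum_k\sigma_k\le\frac12$.

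Now set all remaining prices to $U$. The algorithm pays at least $U/2$. The meter in $A_K$ had price $L$ for $Kh$ rounds, so

$$\mathrm{OPT}\le L+\frac C{Kh}\le\frac{20c\ell}K.$$

The ratio is at least $\kappa K/(40c)$, which proves part 1.

*Part 2.* Use meter 1 only, and let $K=\lfloor\log2c\rfloor$. Label the first blocks $I_0,\dots,I_{K-1}$ and give them price $L$. At the start of $I_k$, release a group of $2^k$ unit jobs. Each may use $I_k$, the tail, and one private block after $I_{K-1}$. This requires $K+2^K-1\le4c$ blocks.

After $I_k$, the instance could end calmly with $W<2^{k+1}$. So the peak so far is at most $4c2^k/\chi$, and group $k$ receives at most $2^k/2$ during $I_k$. Mark one job in each group that received at most $1/2$.

Set the price to $U$ on the tail and on the private blocks of marked jobs, and to $L$ elsewhere. The algorithm pays at least $UK/2$. Offline, each marked job can use its block $I_k$ and every other job its private block. This has peak $1/h$ and costs at most $L2^K+C/h\le18c\ell$. The ratio is at least $\kappa K/(36c)$, which proves part 2. ∎

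*Proof of Theorem 4.1.* Let $c$ be the competitive ratio of an algorithm. Clearly $c\ge\beta$.

Bibbens et al. [1, §4] prove the lower bound $\sqrt\kappa/(2\sqrt3)$ for one fully flexible job on one meter, provided $C<(T-1)(U-L)$. If that condition fails, then $\kappa\le2$ and the bound is trivial. It extends to $n$ meters by giving them equal prices, because merging their purchases does not increase the cost.

If $c>\chi/8$, we are done. Otherwise Lemma 4.2 applies. Part 1 gives $c=\Omega(\min\{\kappa,\sqrt{\kappa\log2n}\})$, using only instances with $W=1$.

For the class of all jobs, part 2 gives $c^2\ge\kappa\log(2c)/72$. Hence $\log2c=\Omega(\log2\kappa)$, and so $c=\Omega(\sqrt{\kappa\log2\kappa})$. Combining the two bounds finishes the proof. ∎

This completes the proof of Theorem 1.1. For storage we use two bursts of demand, in the spirit of the lower bounds for peak shaving in [8].

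**Theorem 4.3.** *For deadline jobs with a shared battery, every algorithm has ratio $\Omega(\sqrt{\kappa+\chi})$.*

*Proof.* A battery does not change the feasible purchases for one fully flexible job, so the bound $\Omega(\sqrt\kappa)$ persists. It remains to show that the ratio $c$ is at least $\sqrt\chi/6$ when $\chi\ge4$. We may assume $c\le\sqrt\chi/2$. Put $h=\lfloor\sqrt\chi\rfloor\le T/2$.

Set all prices to $L$ and release a job of size $B$ due in round 1. If nothing else arrives, buying $B/T$ per round costs $\ell B$. So the algorithm buys at most $hcB/\chi\le B/2$ during the first $h$ rounds.

In round $h+1$, release a second job of size $B$ that is due immediately. The algorithm must buy at least $B/2$ in that round and pay at least $CB/2$. Buying $B/h$ in each of the first $2h$ rounds is feasible and costs $2LB+CB/h\le3CB/\sqrt\chi$. Hence $c\ge\sqrt\chi/6$. ∎

## 5 Learning-Augmented Algorithms for PA-FP

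Suppose each job arrives with an advised schedule $\hat x_j\in\mathcal B(f_j)$. Let $\mathrm{ADV}$ be the cost of following all of them. As in [1], an algorithm is *$(1+\epsilon)$-consistent* if it always pays at most $(1+\epsilon)\mathrm{ADV}$, and *$\gamma$-robust* if it always pays at most $\gamma\,\mathrm{OPT}$.

### 5.1 Lower Bound on the Consistency-Robustness Trade-off

**Theorem 5.1.** *For the class of all jobs and $1\le\epsilon\le\chi/8-1$, consistency $1+\epsilon$ requires*

$$\gamma=\Omega\big(\mathrm{CR}+\kappa\min\{1,\log(2n\epsilon)/\epsilon\}\big).$$

*Proof.* An algorithm can generate feasible advice for itself, so $\gamma\ge\mathrm{CR}$. In the instances of Lemma 4.2, advise every job to spread evenly over the tail at meter 1. Consistency then supplies the lemma's hypothesis with $c=1+\epsilon$. The larger of its two bounds gives the second term. ∎

### 5.2 Augmenting RAW with Decision Advice

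Let $\mathcal F$ be $\beta$-competitive at the flat price, and let $F_t$ be the flat-price optimum for the jobs released by round $t$. Let $A_t$ be the advice's purchase cost through round $t$, plus the peak charge of all advised schedules received by then. Round $t$ is an *alarm* if

$$A_t>\frac2\epsilon\,(UW_t+\beta F_t).$$

**Algorithm 2 (RAW-DA).** Run RAW with $G=\epsilon\ell/8$ and two changes.

1. Only jobs released in an alarm round are passed to $\mathcal F$. Every other job uses $y_j=\hat x_j$ and is *trusted* in the rounds before the next alarm.
2. At an expensive slot, a trusted job buys $\min\{y_s,g_s(x_{<s})\}$ in place of a compulsory purchase.

**Theorem 5.2.** *For every $\epsilon>0$, RAW-DA is $(1+\epsilon)$-consistent, and its robustness is at most*

$$
1+\beta+\frac\epsilon2+\frac{2(\kappa+\beta)}\epsilon+\kappa\min\Big\{1,\frac{9\log(1+2n(1+\epsilon))}\epsilon\Big\}.
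$$

*Proof.* While a job is trusted, the induction for (4) works with $a$ replaced by zero. That statement implies (4), so the original induction can resume when trust ends. The rest of Lemma 3.1 is unchanged. Thus $x$ is feasible, $x\le y+z$, $N(z)\le3GW$, and (5) holds.

*Consistency.* Let $\tau$ be the last alarm, with $\tau=0$ and $W_0=F_0=0$ if there is none. Jobs released by round $\tau$ pay at most $UW_\tau$ for purchases. A later job buys no more than advised at expensive slots, so it pays at most $p\cdot\hat x_j+Gw_j$. The peak charge is at most $N(\hat x)+\beta F_\tau+3GW$. The total is at most

$$
\mathrm{ADV}+(UW_\tau+\beta F_\tau)+4GW.
$$

Each of the last two terms is at most $\frac\epsilon2\mathrm{ADV}$, by the alarm condition and (1) respectively.

*Robustness.* Let $\tau'$ be the last round without an alarm. The expensive purchases of trusted jobs, together with the peak charge of the advised schedules used as fallbacks, cost at most $A_{\tau'}\le\frac2\epsilon(\kappa+\beta)\mathrm{OPT}$. They cost nothing if $\tau'$ does not exist.

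Cheap purchases, the gate and the peak charge of $\mathcal F$ add at most $(1+\beta+\epsilon/2)\mathrm{OPT}$. Compulsory purchases cost at most $UV$. Bound $V$ by the smaller of $W$ and (5) with $\rho=1+\epsilon$. ∎

For $1\le\epsilon\le\mathrm{CR}$, this matches the bound of Theorem 5.1. For $\epsilon>\mathrm{CR}$, an advice-free algorithm is already $(1+\epsilon)$-consistent.

## 6 Conclusion

For polymatroid loads, a shared peak charge can be managed separately from prices. Any flat-price scheduler can be made price-aware at an additive cost, and we have determined the order of that cost. On one meter, deadlines leave the square-root ratio of PA-OWT intact. Multiple meters, irregular availability with unknown total demand, and shared storage each increase it.

Several questions remain. For rate-limited vehicles on one meter with unknown total demand, our price terms $\sqrt\kappa$ and $\sqrt{\kappa\log2\kappa}$ do not match. Our storage results cover only deadline jobs and an ideal battery. We have not optimized constants or evaluated the algorithms on price traces.

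## Appendix A: Proofs for Flat Prices and General Tariffs

### A.1 Proof of Proposition 3.4

Process jobs one at a time. Let $M$ be the least integer power of two that is at least the flat-price optimum of the jobs seen so far. Whenever $M$ changes, begin a new phase with fresh gates $k=0,\dots,d$, where $d=\max\{0,\lceil\log\chi\rceil\}$. Gate $k$ has allowance $M$ and parameter $G_k=2^k\ell$.

A job starts with $y=0$ and visits the gates in order. At each gate it goes through all slots, requesting $g_s(y)$ and adding the grant to $y_s$. Throughout, $|y|=r(y)$. Let $R_k$ be the set of slots refused by gate $k$ during the phase. By Lemma 2.1(3), the job leaves gate $k$ with $|y|\ge f(E\setminus R_k)$. Since $G_d\ge C$, the last gate completes every job.

Let $Y_k$ be the volume of this phase that is still unplaced on reaching gate $k$, and put $u_k=G_kY_k/M$. Let $x^*$ be a flat-price optimum at the end of the phase. Then $Y_{k+1}\le x^*(R_k)$ and $N(x^*)\le M$. By (1) and Lemma 3.2,

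$$u_0\le1,\qquad u_{k+1}\le2\log(1+nu_k).$$

Since $1+8n\log2n\le(2n)^4$, induction gives $u_k\le8\log2n$. Each gate therefore contributes peak charge at most $M(1+8\log2n)$. The values of $M$ over all phases sum to at most $4\,\mathrm{OPT}$, and purchases cost $LW\le\mathrm{OPT}$. ∎

### A.2 Proof of Theorem 3.5

The proof of Theorem 3.3 uses only (1), monotonicity and subadditivity of $N$, and the two gate bounds. It therefore suffices to supply a new gate. Put $q=2+\ln D$ and

$$
\Psi_i=\Big((M/n)^q+\sum_k\langle\omega_{ik},z\rangle^q\Big)^{1/q},\qquad\Psi=\sum_i\Psi_i.
$$

On a request at slot $s$, increase $z_s$ until the request is met or $\partial\Psi/\partial z_s\ge G$. Increasing $M$ raises $\Psi$ at rate at most one, so $N(z)\le\Psi\le M+G|z|\le3GW$.

Consider the refusals made while $M\ge GW/\rho$, and let $R$ be their slots. Let $\pi_{ik}$ be the largest value of $(\langle\omega_{ik},z\rangle/\Psi_i)^{q-1}$ at these refusals. Every $s\in R$ satisfies $G\le\sum_{i,k}\pi_{ik}\omega_{iks}$. Hence

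$$G\,x^*(R)\le N(x^*)\max_i\sum_k\pi_{ik}.$$

Fix $i$. At these moments, $\Psi_i$ is nondecreasing and lies in $[GW/(n\rho),3GW]$. Split them into at most $1+q\ln(3n\rho)$ consecutive groups, within each of which $\Psi_i$ varies by a factor of at most $\mathrm e^{1/q}$.

Within a group, each term $(\langle\omega_{ik},z\rangle/\Psi_i)^{q-1}$ is at most $\mathrm e$ times its final value. By Hölder's inequality, the final values sum over $k$ to at most $D^{1/q}\le\mathrm e$. So (5) holds with $\Lambda=\mathrm e^2(1+q\ln(3n\rho))$. Taking $\rho=\kappa$ proves the theorem. ∎

## Appendix B: Proof of Theorem 3.6

Let $x^*$ be the optimal purchase vector and $v$ its peak. Let $t_0$ be the first round with $m_t=GW_t/C\ge v$, or $T+1$ if there is none. Then $W_{t_0-1}\le Cv/G$, so

$$
V_0:=W_{t_0-1}+x^*(H)\le\mathrm{OPT}/G. \tag{6}
$$

### B.1 Without a battery

**Algorithm.** Keep a queue such that, before service in round $t$, the queued work due by $d$ is at most $m_t(d-t+1)$ for all $d\ge t$. Admit as much of each arriving job as these constraints allow. Divert the rest to the algorithm of [6], whose peak is at most $\mathrm ev$. (Averaging its continuous-time schedule over each round preserves this bound.)

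Serve the queue in EDF order. In a cheap round, serve up to $m_t$. In an expensive round, serve the least amount that leaves at most $m_t(d-t)$ due by each $d\ge t$. That amount is at most $m_t$, and both rules preserve the constraints.

**Analysis.** We claim that diverted work and expensive service total at most $V_0$. Consider the work that is queued or not yet presented. Let $\Pi$ be the largest amount of it that can be scheduled, within its windows, in the remaining cheap rounds at rate at most $v$.

At the start of round $t_0$, the optimal schedule shows that $\Pi\ge W-V_0$. At the end, $\Pi=0$. It suffices to show that, from $t_0$ on, $\Pi$ falls only during cheap service, and by no more than the amount served.

*Diversion or expensive service.* After a positive amount is removed, the queue constraint is tight at some $d$ by which all the removed work was due. The remaining queued work due by $d$ can therefore fill every remaining round through $d$ at rate $m_t\ge v$. In any schedule for $\Pi$, use this work to fill the cheap rounds through $d$ at rate $v$, in place of what was there. Later rounds use only work due after $d$ and are unaffected. So $\Pi$ does not fall.

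*Cheap service.* Suppose EDF serves volume $\sigma$ in round $t$. Take an optimal schedule for $\Pi$. Say it places $\sigma_0$ of the served work in round $t$, places $\sigma_1$ of it later, and places $\delta$ of other work in round $t$.

If $\delta=0$, deleting the served work loses at most $\sigma$. Otherwise the queue was not emptied, so $\sigma=m_t\ge v$. The other work has deadlines no earlier than the served work, so it can move into the vacated later positions. The loss is at most $\sigma_0+\max\{\sigma_1,\delta\}\le\max\{\sigma,v\}=\sigma$. This proves the claim.

The total cost is at most $(L+G)W+UV_0+Cm_T+\mathrm eCv$. By (1) and (6), the ratio is at most $\mathrm e+2G/\ell+U/G$. Take $G=\sqrt{U\ell/2}$. ∎

### B.2 With a battery

Let $B_t=B$ for $t<T$ and $B_T=0$. This is the largest battery deficit allowed after round $t$.

**Algorithm.** In a cheap round, buy up to $m_t$, first refilling the battery and then serving pending work in EDF order. In every round, serve any remaining work that is due now from the battery. Make an *emergency purchase* of whatever is needed to keep the deficit at most $B_t$.

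**Analysis.** Let $w[t_1,t_2]$ be the total size of jobs whose windows lie in $[t_1,t_2]$. Energy balance gives

$$
x^*([t_1,t_2])\ge w[t_1,t_2]-B_{t_2}. \tag{7}
$$

We claim that emergency purchases total at most $V_0$. Let $t_2$ be a round with such a purchase. Let $t_1-1$ be the last earlier round, possibly round 0, that ended with a full battery and no pending work due by $t_2$.

Every cheap round in $[t_1,t_2]$ spends its full $m_t$ on the battery or on work due by $t_2$. Otherwise it would end in the state just described, with no emergency purchase, contradicting the choice of $t_1$ or $t_2$. The work served in this interval is thus exactly $w[t_1,t_2]$, and the deficit rises from $0$ to $B_{t_2}$. So the emergency purchases in the interval total

$$
w[t_1,t_2]-B_{t_2}-\sum_{t\in[t_1,t_2]\setminus H}m_t.
$$

This is at most $x^*(H\cap[t_1,t_2])$ plus the size of the jobs released in the interval before $t_0$. That is immediate if $t_2<t_0$. Otherwise it follows from (7) on $[\max\{t_0,t_1\},t_2]$, where $m_t\ge v$.

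Start from the last emergency round and repeat the argument on the rounds before $t_1$. The resulting intervals are disjoint and cover all emergency rounds, which proves the claim.

The peak is at most $m_T+V_0$, so the cost is at most $(L+2G)W+(U+C)V_0$. The ratio is at most $1+2G/\ell+(U+C)/G$. Take $G=\sqrt{(U+C)\ell/2}$. ∎
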